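# The Regret of NeuralUCB: Nearly Matching Lower Bounds for Every Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case regret of NeuralUCB in the wide-network regime for which it was designed. Its known guarantee is $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is an effective dimension that can grow polynomially with the horizon $T$. We prove that this bound nearly describes the actual regret, so no sharper analysis or retuning makes the algorithm near-optimal. Our instances have two arms, contexts of fixed dimension $d\ge6$, and one fixed smooth reward function. With constant regularization, the regret is linear for every nondecreasing sequence of exploration parameters, even a data-dependent one. With the best regularization, it lies between $T^{1-1/(4d-8)}$ and $\tilde O(T^{1-1/(4d-2)})$ when contexts may depend on past noise. It is at least $T^{1-1/(3d-4)}$ when they may not. UCB on a lookup table achieves $\tilde O(T^{1-1/(2d)})$. The same proof shows that contextual kernel UCB is polynomially suboptimal for every Matérn kernel on these spheres.

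## 1 Introduction

In a contextual bandit problem, an agent repeatedly sees a feature vector for each available action, picks one action, and observes a noisy reward for it. The standard way to explore is to fit a regression model, add a multiple $\gamma$ of its standard error to each prediction, and play the largest upper confidence bound (UCB). This rule was developed for linear models (Chu et al., 2011; Abbasi-Yadkori et al., 2011) and for kernels (Srinivas et al., 2010; Krause & Ong, 2011; Valko et al., 2013).

Zhou, Li and Gu (2020) carried it over to deep networks. For regularization $\lambda$ and rewards of bounded neural tangent kernel (NTK) norm, they bounded the regret of their algorithm, NeuralUCB, by
$$\tilde O\Big(\sqrt{T\tilde d}\,\big(\sqrt\lambda+\sqrt{\tilde d}\big)\Big).\tag{1.1}$$
For ReLU networks, $\tilde d$ can be of order $(T/\lambda)^{1-1/d}$ up to logarithms, so (1.1) is vacuous for constant $\lambda$ (Kassraie & Krause, 2022). The second factor $\sqrt{\tilde d}$ comes from a confidence bound that allows for adaptively collected data. Elimination-based variants avoid it, and the experiments of Zhou et al. simply use a constant $\gamma$. Whether the plain UCB rule pays this factor is the contextual form of an open problem of Vakili, Scarlett and Javidi (2021).

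In this paper, we show that it does. Adaptive sampling slightly biases each sample mean. A wide network extrapolates with weights whose absolute sum can be polynomially large, and it adds these small biases coherently. A good arm can then be underestimated by polynomially many standard errors and never played. A value of $\gamma$ large enough to prevent this wastes rounds elsewhere.

Our main contributions are the following.

- We prove a lower bound of the form (1.1) for every $\lambda\ge1$ and every nondecreasing sequence $\gamma_t$. Up to logarithms, the last term is replaced by $\tilde d^{\,1/2-2/(d-1)}$.
- When the contexts are independent of the noise, we show that the algorithm creates the bias through its own choices. The last term becomes $\tilde d^{\,1/4-1/(d-1)}$, which still forces linear regret for constant $\lambda$.
- Both lower bounds hold for all Matérn kernels on the sphere. For these kernels, valid confidence intervals of the usual form need a polynomially growing multiplier.

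The table compares worst-case rates over the unit ball of the ReLU NTK, with two arms. The two classes of contexts are defined in Section 2.

| Algorithm | Contexts | Regret | Source |
|---|---|---|---|
| NeuralUCB, constant $\lambda$ | oblivious | $\Omega(T)$ | this paper |
| NeuralUCB, any $\lambda\geq1$ | oblivious | $\Omega(T^{1-1/(3d-4)})$ | this paper |
| NeuralUCB, any $\lambda\geq1$ | predictable | $\Omega(T^{1-1/(4d-8)})$ | this paper |
| NeuralUCB, tuned $\lambda$ | predictable | $\tilde O(T^{1-1/(4d-2)})$ | (1.1), tuned as in Whitehouse et al. (2023) |
| UCB on a lookup table | predictable | $\tilde O(T^{1-1/(2d)})$ | standard, see Appendix A.2 |
| SquareCB | predictable | $\tilde O(T^{3/4})$ | Foster & Rakhlin (2020) |

**Notation:** $\mathbb S$ is the unit sphere in $\mathbb R^d$, and $y_d$ is the last coordinate of $y$. We write $|\cdot|$ for the Euclidean norm and $H^s$ for the $L^2$ Sobolev space. Positive constants $c,C$ depend only on $d$, the kernel and the noise law, and may change between lines. Terms $o(1)$ vanish as $T\to\infty$, uniformly in $\lambda$.

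## 2 Problem Setting

Fix $d\ge6$. In round $t\le T$ the agent sees two contexts $x_{t,1},x_{t,2}\in\mathbb S$, plays one of them, denoted $x_t$, and receives
$$r_t=h(x_t)+\xi_t .$$
The noise variables are i.i.d., with a fixed centered sub-Gaussian law of variance $\nu^2>0$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_t)\Big).$$
Lower bounds for two arms extend to any larger number by duplicating an arm.

The contexts are *oblivious* if they are independent of the noise. They are *predictable* if those of round $t$ are determined by $\xi_1,\dots,\xi_{t-1}$ and independent randomness. In both cases the whole sequence can be drawn before the game starts, without access to the agent's actions or its random initialization. Both cases satisfy the noise condition of Zhou et al. (2020).

To *force* a point means to offer it as both arms.

## 3 The NeuralUCB Algorithm and Its Kernel Limit

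**NeuralUCB.** The algorithm uses a ReLU network $f(x;\theta)$ of depth $L\ge2$ and width $m$, with parameter gradient $g(x;\theta)$. A context $x$ is fed in as $(x,x)/\sqrt2$, and a symmetric initialization $\theta_0$ makes the initial output zero. After round $t$, the algorithm obtains $\theta_t$ by $J$ gradient steps on the square loss with penalty $m\lambda|\theta-\theta_0|^2$. It then plays the context maximizing
$$f(x;\theta_t)+\gamma_t\sqrt{g(x;\theta_t)^\top\mathbf Z_t^{-1}g(x;\theta_t)/m},$$
where $\mathbf Z_t=\lambda I+\sum_{i\le t}g(x_i;\theta_{i-1})g(x_i;\theta_{i-1})^\top/m$.

**Kernel limit.** Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. Define
$$Z_t=\lambda I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i),\qquad \mu_t=Z_t^{-1}\sum_{i\le t}r_i\phi(x_i),$$
$$\sigma_t(x)^2=\langle\phi(x),Z_t^{-1}\phi(x)\rangle=\sup_{f\ne0}\frac{f(x)^2}{\langle f,Z_tf\rangle}.\tag{3.1}$$
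For a wide network, the prediction and the square root in the NeuralUCB index approach $\mu_t$ and $\sigma_t$ for the NTK (Jacot et al., 2018). The next definition leaves room for the approximation error.

**Definition 3.1.** A *UCB rule* is a non-anticipating, possibly randomized policy, together with adapted multipliers $0\le\gamma_0\le\gamma_1\le\cdots$, such that $U_t=\mu_{t-1}+\gamma_{t-1}\sigma_{t-1}$ satisfies
$$U_t(x_t)\ge\max_aU_t(x_{t,a})-\zeta(1+\gamma_{t-1}),\qquad \zeta=(\lambda T)^{-2}.\tag{3.2}$$

This covers constant multipliers, increasing schedules, and the log-determinant multiplier used in the theory of NeuralUCB. The multipliers may depend on past data in any way, and the policy may even know $h$.

## 4 Regret Analysis

Our analysis uses little about the kernel beyond its spectrum.

**Assumption 4.1.** The kernel is $k(x,y)=\kappa(\langle x,y\rangle)$, with $\kappa(1/\sqrt2)>|\kappa(0)|$. For some $s>(d-1)/2$, its eigenvalue $\kappa_\ell$ on spherical harmonics of degree $\ell$ satisfies
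$$\kappa_\ell\le C(1+\ell)^{-2s}\ \text{ for all }\ell,\qquad \kappa_\ell\ge c(1+\ell)^{-2s}\ \text{ for even }\ell .$$

Write $\beta=s-(d-1)/2$. The ReLU NTK of any depth satisfies the assumption with $s=d/2$ and $\beta=1/2$. The Matérn kernel of any smoothness $\beta>0$ satisfies it as well. See Appendix A.1.

**Definition 4.2.** Put $N=T/\lambda$ and $j=\lfloor s\rfloor-1$. The *worst-case effective dimension* and the *bias exponent* are
$$\tilde d=N^{(d-1)/(2s)},\qquad \alpha=\frac{j-\beta}{2s-1}.$$

**Remark 4.3.** For $N\ge1$, every design has $\log\det(Z_T/\lambda)\le C\tilde d$ (Appendix A.2). Since $(d-5)/2<j-\beta\le(d-3)/2$, we have $0<\alpha<1/2$ and, for $N\ge1$,
$$N^\alpha\ge\tilde d^{\,1/2-2/(d-1)}.$$

We can now state the main result.

**Theorem 4.4.** Under Assumption 4.1, there are constants $c,T_0>0$ and a smooth function $h:\mathbb S\to[0,1/2]$ with $\|h\|_{\mathcal H}\le1$ such that the following holds. For every $T\ge T_0$ and $\lambda\ge1$, there is a predictable context process on which every UCB rule has
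$$R_T\ge c\min\Big\{T,\ \sqrt{T\tilde d}\,\big(\sqrt\lambda+\Gamma\big)\Big\},\qquad \Gamma=\frac{N^{\alpha}}{\log^2T}.\tag{4.1}$$
There is also an oblivious context process on which every UCB rule satisfies (4.1) with $\Gamma=N^{\alpha/2}/\log^2T$.

**Remark 4.5.** By Remark 4.3, the predictable bound matches (1.1) up to logarithms and a factor $\tilde d^{\,2/(d-1)}$, whenever (1.1) is below $T$. Minimizing over $\lambda$ gives
$$R_T\ge c\,T^{1-\frac{\beta}{2s(1+2\alpha)}}/\log^2T,\tag{4.2}$$
with $1+\alpha$ in place of $1+2\alpha$ for oblivious contexts. On oblivious contexts, SupKernelUCB attains $\tilde O(T^{1-\beta/(2s)})$ (Valko et al., 2013). The plain UCB rule is therefore polynomially suboptimal for every smoothness $\beta$.

**Remark 4.6.** Take $\lambda=1$ and the zero reward function. Lemma 5.2 below gives an adaptive design of some length $t\le T$ and a fixed point $x$ such that, with constant probability,
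$$|\mu_t(x)|\ge c\,T^\alpha\sigma_t(x)/\log T .$$
For these kernels, the multiplier $\tilde O(\sqrt{\tilde d})$ in online confidence intervals can thus be improved by at most $\tilde O(\tilde d^{\,2/(d-1)})$.

The theorem transfers to the trained network.

**Corollary 4.7.** Let $L\ge2$ and $|\xi_t|\le1/2$. For every sufficiently large $T$, every $\lambda\ge1$, and all $m,J$ large enough in terms of these, NeuralUCB satisfies the bounds of Theorem 4.4 for any nondecreasing multipliers. The contexts can be taken pairwise non-parallel, as the analysis of Zhou et al. requires. In particular:

1. For fixed $\lambda$, $R_T=\Omega(T)$ on oblivious contexts.
2. For every $\lambda\geq1$, $R_T\ge T^{1-1/(3d-4)}$ on oblivious contexts.
3. For every $\lambda\geq1$, $R_T\ge T^{1-1/(4d-8)}$ on predictable contexts.

## 5 Proof of Main Result

The proof has to overcome three difficulties.

- Known examples of adaptive bias choose their feature vectors freely. Here the kernel is given, and we can choose only points on a sphere of fixed dimension.
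- Oblivious contexts cannot react to the noise. The algorithm must do so itself, although its bonus is much larger than the noise in its predictions.
- The multiplier depends on the data, so a single instance must defeat both its small and its large values.

We state the lemmas here and prove them in Appendix B. Throughout, $T$ is sufficiently large.

Let $a=1/(4\sqrt d)$ and $Q=[-a,a]^{d-2}\times[-a,a]$. On $2Q$ we use the chart
$$\Psi(v,z)=\big(\sqrt{1-|v|^2-z^2},\,v,\,z\big).$$
The *mirror image* of $y=\Psi(v,z)$ is $y'=\Psi(-v,z)$. For a large integer $M$ and $\rho=1/M$, consider a grid with $j+1$ closely spaced layers:
$$V=\rho\,(\mathbb Z+\tfrac12)^{d-2}\cap[-a,a]^{d-2},\qquad \mathcal P=\{\Psi(v,l\rho):v\in V,\ 0\le l\le j\}.$$
It has $\Theta(\rho^{-(d-2)})$ points, which split into mirror pairs.

Let $\mathbf K$ be its Gram matrix. By Lemma C.1 there is a constant $A\ge1$ such that $n=\lceil A\lambda\rho^{-2\beta}\rceil$ gives $n\mathbf K\succeq\lambda I$. Playing every point $n$ times produces
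$$Z=\lambda I+n\sum_{p\in\mathcal P}\phi(p)\otimes\phi(p).$$

**Lemma 5.1 (Extrapolation).** There are constants $z_0\in(0,a/2]$ and $M_0$ with the following property. For all $M\ge M_0$ and $\lambda\ge1$, there is $x\in\Psi(Q)$ with $x_d\ge z_0$ such that the weights
$$w_p=\sqrt n\,\Big\langle\frac{\phi(x)+\phi(x')}2,\ Z^{-1}\phi(p)\Big\rangle,\qquad p\in\mathcal P,$$
satisfy $w_p=w_{p'}$ and
$$|w|\le \frac C{\sqrt\lambda},\qquad \sum_p\max\{w_p,0\}\ge \frac{c\,M^{j-\beta}}{\sqrt\lambda}.$$

The reason is that ridge regression reads a $j$-th derivative off the layers and extrapolates it. Independent errors at the grid points reach $x$ through $|w|$. Errors with a common sign on the positive weights reach it through the much larger sum.

We now fix the reward function:
$$h(y)=\psi(|y_d|),$$
where $\psi$ is smooth, zero on $[0,z_0/2]$ and strictly increasing on $[z_0/2,1]$. It is smooth and even, so it lies in $\mathcal H$. We scale it so that $h\le1/2$ and $\|h\|_{\mathcal H}\le1$.

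Next we fix the threshold between small and large multipliers. Put $\sigma_*=\sqrt{\tilde d/T}=\lambda^{-1/2}N^{-\beta/(2s)}$ and
$$\gamma_*=\begin{cases}\min\{\Gamma,1/\sigma_*\}&\text{if }\Gamma\ge\sqrt\lambda,\\ c_0\sqrt\lambda&\text{otherwise,}\end{cases}$$
where the constant $c_0\in(0,1]$ is chosen in Appendix B.3. In the first case $N\ge\sqrt T$, because $\alpha<1/2$. In the second case $\lambda\ge T^c$. Hence, whenever $N\ge1$,
$$\max\{\log T,\ c_0\sqrt\lambda\}\le\gamma_*\le1/\sigma_*\le\sqrt T.\tag{5.1}$$

Each of the remaining lemmas holds for both classes of contexts, with the corresponding $\Gamma$.

**Lemma 5.2 (Bias).** Suppose $\Gamma\ge\sqrt\lambda$. Let $B=N^\alpha/\log T$ in the predictable case and $B=N^\alpha/(\gamma_*\log T)$ in the oblivious case, so that $B\ge\gamma_*\log T$. There are $M=\Theta(N^{1/(2s-1)})$, a nonempty set $\mathcal S\subseteq\mathcal P$, and a context process in $\mathcal P$ of deterministic length $\tau\le T/4$, such that every UCB rule with multipliers at most $\gamma_*$ satisfies
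$$\mathbb P\Big(\mu_\tau(x)+\mu_\tau(x')\le-cB/\sqrt\lambda\Big)\ge c .$$
Moreover, $\mathbb E\sum_{p\in\mathcal S}n\mu_\tau(p)^2\le C|\mathcal S|$, and $n\sigma_\tau(p)^2\ge1/4$ for all $p\in\mathcal S$.

The next lemma turns an underestimate into regret. Let $T_1=\lfloor T/2\rfloor$.

**Lemma 5.3 (Small multipliers).** Suppose $N\ge1$. There is a context process for rounds $1,\dots,T_1$ on which every UCB rule with multipliers at most $\gamma_*$ incurs regret at least $cT$ with probability at least a constant $p_0>0$. Its contexts lie in a deterministic set of at most $C\tilde d$ points, none of which has $z_0/8<|y_d|<z_0/2$.

**Lemma 5.4 (Large multipliers).** There is a constant $N_0\geq1$ such that, for $N\ge N_0$, the process of Lemma 5.3 has an oblivious continuation to round $T$ on which every UCB rule satisfies
$$R_T\ge cT\gamma_*\sigma_*\big(\mathbb P(\gamma_{T_1}>\gamma_*)-1/T\big).$$

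**Lemma 5.5 (Very large regularization).** If $N<N_0$, there is a deterministic context sequence on which every UCB rule has $R_T\ge cT$.

**Proof of Theorem 4.4.** If $N<N_0$, apply Lemma 5.5. Otherwise use the process of Lemmas 5.3 and 5.4, and fix a UCB rule.

If $\mathbb P(\gamma_{T_1}>\gamma_*)\ge p_0/2$, Lemma 5.4 gives $R_T\ge cT\gamma_*\sigma_*$.

If not, consider the policy that follows the given rule until its multiplier first exceeds $\gamma_*$, and afterwards maximizes $\mu_t+\gamma_*\sigma_t$. This is a UCB rule to which Lemma 5.3 applies. By monotonicity, the two rules agree through round $T_1$ on the event $\{\gamma_{T_1}\le\gamma_*\}$. So the given rule incurs regret $cT$ with probability at least $p_0/2$.

Since $\gamma_*\sigma_*\le1$, both cases give $R_T\ge cT\gamma_*\sigma_*=c\gamma_*\sqrt{T\tilde d}$. Substituting the definition of $\gamma_*$ yields (4.1). ∎

## 6 Related Work

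**Contextual bandits.** Upper bounds of the form (1.1) rest on self-normalized concentration (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017). Whitehouse et al. (2023) showed that a growing $\lambda$ makes them sublinear for Matérn kernels. Theorem 4.4 shows that such growth is necessary for the NTK, and that their tuning is nearly the best one for predictable contexts. Better rates are known for algorithms that separate their samples into independent groups (Chu et al., 2011; Valko et al., 2013) or partition the domain (Janz et al., 2020). The algorithm-independent lower bound with many arms has exponent $1-\beta/(2s)$ (Scarlett et al., 2017), which our bounds exceed with two arms. Foster and Rakhlin (2020) showed that optimism can fail for general function classes.

Several ingredients of our proof have precedents.

- The negative bias of sample means under bandit sampling was studied by Nie et al. (2018) and Shin et al. (2019).
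- Adaptive designs can inflate least-squares errors by the square root of the dimension (Lattimore & Szepesvári, 2020, Chapter 20). Lattimore (2023) showed in continuous time that self-normalized bounds cannot be improved in general.
- Hamidi and Bayati (2020) accumulated many small biases to make linear Thompson sampling abandon the best arm. Lemmas 5.2 and 5.3 follow this plan.
- Wang and Zhang (preprint) showed that polynomially growing optimism makes GP-UCB suboptimal, which is the effect behind Lemma 5.4.

Our new step is to produce a polynomial bias for the standard kernels in fixed dimension, through the algorithm's own choices. This rules out the small multipliers as well.

**Neural networks.** Kassraie and Krause (2022) and Deb et al. (2024) observed that the guarantee of NeuralUCB can be vacuous; see also Xu et al. (2024). These observations concern the bound and leave the actual regret undetermined. Our results are consistent with the theorem of Zhou et al. They show that its dependence on $\tilde d$ is largely a property of the algorithm.

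## 7 Conclusion

For predictable contexts, optimally tuned NeuralUCB needs $\varepsilon^{-4d+O(1)}$ rounds to guarantee average regret $\varepsilon$. This is roughly the square of what a lookup table needs. With constant regularization, its worst-case average regret does not tend to zero, even on oblivious contexts.

Three questions remain open. For oblivious contexts, we only locate the exponent between $3d-4$ and $4d-2$. Our context distribution changes over time, so the theorem does not settle i.i.d. contexts or a fixed action set. Finally, it does not cover networks narrow enough to learn features.

## A Proof of Additional Results in Section 4

### A.1 Verification of Assumption 4.1

In the notation of Zhou et al. (2020, Definition 4.1), the NTK is $b_1\tilde H^{(L)}+b_2\Sigma^{(L)}$. The coefficients $b_1>0$ and $b_2\ge0$ depend on the variance of the last layer. They do not matter here, because $0\preceq\Sigma^{(L)}\preceq\tilde H^{(L)}$.

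For $L=2$, the even eigenvalues are of order $(1+\ell)^{-d}$ and the odd ones vanish for $\ell\ge3$ (Bietti & Mairal, 2019). For $L\ge3$, all eigenvalues are $O(\ell^{-d})$ (Bietti & Bach, 2021). The lower bound passes to every depth, since the NTK recursion gives $\tilde H^{(l+1)}\succeq\tilde H^{(l)}/2$. Finally, $\kappa$ is a nonconstant power series with nonnegative coefficients, so $\kappa(1/\sqrt2)>\kappa(0)\ge0$.

The Matérn kernel of smoothness $\beta$, restricted to $\mathbb S$, has eigenvalues of order $(1+\ell)^{-(2\beta+d-1)}$ (Narcowich et al., 2007). It is positive and strictly decreasing in distance.

### A.2 Verification of Remarks 4.3 and 4.5 and of the Upper Bounds

The quantity $\log\det(Z_T/\lambda)$ is a concave, rotation-invariant function of the empirical distribution of the design. It is therefore at most its value at the uniform distribution. For $N\ge1$ this is at most
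$$C\sum_\ell(1+\ell)^{d-2}\log(1+N\kappa_\ell)\le C\tilde d .$$
For the NTK, taking $\lambda=T^{(d-1)/(2d-1)}$ in (1.1) then gives $\tilde O(T^{1-1/(4d-2)})$.

Functions in the NTK unit ball are uniformly $1/2$-Hölder, by Sobolev embedding. As in Kleinberg (2004), partition $\mathbb S$ into $O(\varepsilon^{-2(d-1)})$ cells of diameter $\varepsilon^2$ and run UCB on the cell means. The regret is $\tilde O(\varepsilon T+\varepsilon^{-(d-1)}\sqrt T)$. Taking $\varepsilon=T^{-1/(2d)}$ gives the lookup-table rate.

To prove (4.2), note that (4.1) implies
$$\frac{R_T}T\ge\frac c{\log^2T}\min\Big\{1,\ \max\big\{N^{-\beta/(2s)},\ N^{\alpha+1/2-\beta/(2s)}T^{-1/2}\big\}\Big\}.$$
The first term in the maximum decreases in $N$ and the second increases. They meet at $N=T^{1/(1+2\alpha)}$. For oblivious contexts, replace $\alpha$ by $\alpha/2$.

### A.3 Proof of Corollary 4.7

We use the following consequence of Lemmas B.1–B.6 of Zhou et al. (2020). Fix $T$, $\lambda$, $L$ and the contexts. Let the rewards lie in $[-1,1]$, and use the step size of their Theorem 4.5. As $m,J\to\infty$, the following quantities tend to zero in probability over $\theta_0$, simultaneously for all $t\le T$ and all contexts $x$, at rates independent of the rewards:

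- the difference between the Gram matrix of the features $g(x;\theta_0)/\sqrt m$ and that of the NTK;
- the difference between $f(x;\theta_t)$ and the ridge prediction computed from these features;
- the change $|g(x;\theta_t)-g(x;\theta_0)|/\sqrt m$, and the norm of the difference between $\mathbf Z_t$ and its version built from the initial features.

Our context processes take finitely many values and are independent of $\theta_0$, and the rewards lie in $[-1,1]$. Move each context by a small amount, depending on its value, round and arm, so that no two are parallel. Ridge predictions and standard errors are continuous in the Gram matrix and the rewards. Hence, for a small enough perturbation and large enough $m,J$, the following holds with probability at least $1-1/T$: in all rounds, the prediction and standard error of NeuralUCB are within $\zeta/2$ of $\mu_t$ and $\sigma_t$ for the unperturbed history. On this event its choices satisfy (3.2).

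Define a policy for the unperturbed instance that simulates NeuralUCB on the perturbed one. It follows the simulation until (3.2) would first fail. After that it maximizes the exact index with its multiplier frozen. This is a UCB rule, and for a small perturbation its regret is within $2$ of that of NeuralUCB. So Theorem 4.4 applies, with a smaller constant.

For the NTK,
$$\alpha=\frac{\lfloor d/2\rfloor-3/2}{d-1}\ge\frac{d-4}{2(d-1)}.$$
For $d\ge6$ we have $\alpha>1/d$. Thus, for fixed $\lambda$, the oblivious bound has $\Gamma\sqrt{T\tilde d}\ge T$ for large $T$, which proves part 1. Parts 2 and 3 follow from (4.2) and
$$2d(1+\alpha)\ge3d-3-\tfrac3{d-1}>3d-4,\qquad 2d(1+2\alpha)\ge4d-6-\tfrac6{d-1}>4d-8 .$$
The strict inequalities absorb the constants and logarithms. ∎

## B Proof of Lemmas in Section 5

We use two standard facts.

First, Assumption 4.1 gives $\|f\|_{H^s(\mathbb S)}\le C\|f\|_{\mathcal H}$ for all $f\in\mathcal H$, and $\|f\|_{\mathcal H}\le C\|f\|_{H^s(\mathbb S)}$ for all even $f$. For functions supported in the chart, Sobolev norms on $\mathbb S$ and in coordinates are equivalent.

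Second, let $n_t(y)$ count the plays of a point $y$ up to round $t$, and let $\Xi_t(y)$ be the sum of the noise in those plays. The noise values at successive plays of $y$ are i.i.d. By a union bound, for any fixed set of $O(T)$ points, with probability at least $1-1/T$,
$$|\Xi_t(y)|\le C\sqrt{n_t(y)\log T}\quad\text{for all these }y\text{ and all }t\le T.\tag{B.1}$$

### B.1 Proof of Lemma 5.1

For $g\in\mathcal H$, let $\hat g=n\sum_pg(p)Z^{-1}\phi(p)$ be its noiseless ridge fit. It minimizes $\lambda\|f\|_{\mathcal H}^2+n\sum_p(f(p)-g(p))^2$ over $f$. Comparing with $f=g$ gives
$$\|\hat g\|_{\mathcal H}\le\|g\|_{\mathcal H},\qquad \sum_p(\hat g(p)-g(p))^2\le\rho^{2\beta}\|g\|^2_{\mathcal H}.\tag{B.2}$$
Fix a smooth even $g$ with $g(\Psi(v,z))=z^j$ on $Q$. It is at most $(j\rho)^j$ on $\mathcal P$. We show that $\hat g$ nevertheless has constant size somewhere.

Let $\chi\ge0$ be smooth, supported in $[-a,a]^{d-2}$, with integral $1$. Let $\chi_0$ be smooth, equal to $1$ on $[-a,a]$, and supported in $(-2a,2a)$. Set
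$$F(v,z)=\chi(v)\chi_0(z)\,(\hat g-g)(\Psi(v,z)),$$
viewed as a function on the torus $[-\frac12,\frac12]^{d-1}$. By (B.2), $\|F\|_{H^s}\le C$. Define
$$F_0(z)=\int F(v,z)\,dv,\qquad F_\rho(z)=\rho^{d-2}\sum_{v\in V}F(v,z).$$

Averaging over the grid keeps, up to sign, exactly the Fourier modes whose frequency in $v$ lies in $M\mathbb Z^{d-2}$. By Cauchy–Schwarz,
$$|F_\rho(z)-F_0(z)|^2\le C\sum_{e\in\mathbb Z^{d-2}\setminus\{0\}}\ \sum_{i\in\mathbb Z}(M^2|e|^2+i^2)^{-s}\le C\sum_{e\ne0}(M|e|)^{1-2s}\le C\rho^{2s-1}.$$
The last sum converges because $2s-1>d-2$. For $0\le l\le j$, (B.2) also gives
$$|F_\rho(l\rho)|\le C\rho^{d-2}|V|^{1/2}\rho^\beta\le C\rho^{s-1/2}.$$
Since $s\ge j+1$, we conclude that $|F_0(l\rho)|\le C\rho^{j+1/2}$ for $0\le l\le j$.

The one-dimensional function $F_0$ has bounded $H^{j+1}$ norm, so $F_0^{(j)}$ is $1/2$-Hölder with a bounded constant. By the mean value theorem for finite differences, $|F_0^{(j)}|\le C\rho^{1/2}$ at some point of $[0,j\rho]$. Hence $|F_0^{(j)}|\le1/2$ on $[0,2z_0]$, for a constant $z_0\le a/2$ and all $M\ge M_0$.

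It follows that
$$z\longmapsto\int\chi(v)\hat g(\Psi(v,z))\,dv=z^j+F_0(z)$$
has $j$-th derivative at least $1/2$ on $[z_0,2z_0]$. Its $j$-th difference there, with step $z_0/j$, is at least $(z_0/j)^j/2$. So the function has absolute value at least $c$ somewhere in that interval. Thus $|\hat g(x)|\ge c$ for some $x\in\Psi(Q)$ with $x_d\ge z_0$.

The kernel, the set $\mathcal P$ and the values of $g$ on $\mathcal P$ are invariant under the mirror map. Therefore $w_p=w_{p'}$ and $\hat g(x)=\hat g(x')=\sqrt n\sum_pw_pg(p)$. This gives
$$\sqrt n\sum_p|w_p|\ge c\rho^{-j}.$$
Applying (B.2) to the constant function $1$ gives $\sqrt n\,|\sum_pw_p|\le C$. Since $j\ge1$, for large $M$ the positive weights sum to at least $c\rho^{-j}/\sqrt n\ge cM^{j-\beta}/\sqrt\lambda$.

Finally, with $\varphi=(\phi(x)+\phi(x'))/2$,
$$|w|^2=\langle\varphi,Z^{-1}(Z-\lambda I)Z^{-1}\varphi\rangle\le\kappa(1)/\lambda .\qquad∎$$

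### B.2 Proof of Lemma 5.2

**Parameters.** We have $n|\mathcal P|\le C\lambda M^{2s-1}$. Choose $M=\lfloor cN^{1/(2s-1)}\rfloor$ so that $n|\mathcal P|\le T/8$. Since $N\ge\sqrt T$, we have $M\ge M_0$ and $j\rho\le z_0/8$. In particular, $h=0$ on $\mathcal P$.

Let $\Lambda$ be the sum of the positive weights. Positive weights below $\Lambda/(2|\mathcal P|)$ contribute at most $\Lambda/2$, and the others fall into $O(\log T)$ dyadic ranges. So there are $\omega>0$ and a union $\mathcal S$ of mirror pairs with
$$\omega<w_p\le2\omega\ \text{ on }\mathcal S,\qquad \omega|\mathcal S|\ge\frac{cN^\alpha}{\sqrt\lambda\log T}.\tag{B.3}$$

Let $c_1\le1/2$ be a small constant. Put $\eta_0=c_1$ in the predictable case and $\eta_0=c_1/\gamma_*$ in the oblivious case. By (5.1),
$$n\ge c\lambda N^{2\beta/(2s-1)}\ge c\sigma_*^{-2}\ge c\gamma_*^2 ,$$
so $\eta_0n\ge1$. Thus $\eta=\lfloor\eta_0n\rfloor/n$ lies in $[\eta_0/2,\eta_0]$.

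**Contexts.** Phase 1 forces every point of $\mathcal P$ exactly $n$ times. Write $u_t=(\sqrt n\,\mu_t(p))_{p\in\mathcal P}$, and let $u$ be its value at the end of Phase 1. The vector $u$ depends only on the noise.

Phase 2 consists of $\eta n$ independent passes. Each pass draws $\lceil|\mathcal S|/4\rceil$ of the $|\mathcal S|/2$ mirror pairs in $\mathcal S$, uniformly without replacement, one per round.

- In the oblivious case, the drawn pair is offered to the agent.
- In the predictable case, its member with the larger entry of $u$ is forced.

Phase 2 lasts between $\eta n|\mathcal S|/4$ and $\eta n|\mathcal S|/2$ rounds, so it ends at a time $\tau\le T/4$. Given the past, each pair is uniform among at least $|\mathcal S|/4$ candidates.

**The estimator in Phase 2.** Let $G$ be the vector of Phase 1 noise sums at the points of $\mathcal P$, divided by $\sqrt n$. Let $E_t$ be the same vector for Phase 2 up to round $t$. Let $D_t$ be the diagonal matrix of Phase 2 play counts divided by $n$. It is supported on $\mathcal S$, and $0\preceq D_t\preceq\eta I$.

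The normal equations read
$$Z\mu_t=\sqrt n\sum_p(G+E_t-D_tu_t)_p\,\phi(p).$$
The matrix $P=(n\langle\phi(p),Z^{-1}\phi(q)\rangle)_{p,q}$ equals $n\mathbf K(n\mathbf K+\lambda I)^{-1}$, so $I/2\preceq P\preceq I$. We obtain
$$u_t=P(G+E_t-D_tu_t),\qquad \frac{\mu_t(x)+\mu_t(x')}2=w^\top(G+E_t)-w^\top D_tu_t.\tag{B.4}$$

In particular $u=PG$, and $\mathbb Eu(p)^2\le\nu^2$. The drift $\Delta_t=u_t-u$ satisfies $|\Delta_t|\le|E_t|+\eta|u_{\mathcal S}|+\eta|\Delta_t|$, where $u_{\mathcal S}$ is the restriction to $\mathcal S$. The process $E_t$ is a martingale with $\mathbb E|E_t|^2\le\nu^2\eta|\mathcal S|$. Therefore
$$\mathbb E|\Delta_t|^2\le C\eta|\mathcal S|.\tag{B.5}$$
Also $Z\preceq Z_t\preceq(1+\eta)Z$, which gives
$$P_{pp}/(1+\eta)\le n\sigma_t(p)^2\le P_{pp}.\tag{B.6}$$
These two estimates prove the last sentence of the lemma.

**The played points have positive noise on average.** Suppose the pair $\{p,p'\}$ is drawn in round $t$. By symmetry $P_{pp}=P_{p'p'}$, so (B.6) gives $\sqrt n\,|\sigma_{t-1}(p)-\sigma_{t-1}(p')|\le\eta$. The two bonuses nearly cancel. In the oblivious case, (3.2) therefore implies
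$$u(x_t)\ge\max\{u(p),u(p')\}-c_1-o(1)-|\Delta_{t-1}(p)|-|\Delta_{t-1}(p')|.\tag{B.7}$$
Here we used $\gamma_*\eta\le c_1$ and $\sqrt n\,\zeta(1+\gamma_*)=o(1)$. In the predictable case, (B.7) holds by construction.

For a fixed pair, $Y=u(p)-u(p')$ is a linear combination of independent noise variables. Its variance is at least $\nu^2/2$, because $P\succeq I/2$. Since $\mathbb EY^4\le C(\mathbb EY^2)^2$, Hölder's inequality gives
$$\mathbb E\max\{u(p),u(p')\}=\tfrac12\mathbb E|Y|\ge c_2,$$
where $c_2>0$ does not depend on $c_1$. The drawn pair is independent of $u$. By its conditional uniformity and (B.5), the two drift terms in (B.7) have total expectation at most
$$\frac4{|\mathcal S|}\,\mathbb E\sum_{q\in\mathcal S}|\Delta_{t-1}(q)|\le C\sqrt\eta .$$
Multiplying (B.7) by $w_{x_t}=w_p=w_{p'}$ and taking expectations, we get
$$\mathbb E[w_{x_t}u(x_t)]\ge\omega\big(c_2-2c_1-C\sqrt{c_1}-o(1)\big).$$

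**The total bias.** Let
$$X=w^\top D_\tau u_\tau=\frac1n\sum_{t\text{ in Phase 2}}w_{x_t}u(x_t)+w^\top D_\tau\Delta_\tau .$$
We have $|D_\tau w|\le2\eta\omega\sqrt{|\mathcal S|}$. By (B.5), the last term has expected absolute value at most $C\eta^{3/2}\omega|\mathcal S|$. Choosing $c_1$ small enough gives
$$\mathbb EX\ge c\,\eta\omega|\mathcal S|,\qquad \mathbb EX^2\le C(\eta\omega|\mathcal S|)^2 .$$
The Paley–Zygmund inequality, which needs only $\mathbb EX>0$, yields $\mathbb P(X\ge\mathbb EX/2)\ge c$. By (B.3), $\mathbb EX\ge cB/\sqrt\lambda$.

The other term in (B.4) satisfies $\mathbb E(w^\top(G+E_\tau))^2\le2\nu^2|w|^2\le C/\lambda$. Since $B\to\infty$, Chebyshev's inequality completes the proof. ∎

### B.3 Proof of Lemma 5.3

**Case $\Gamma\ge\sqrt\lambda$.** Run the process of Lemma 5.2. Draw $y$ uniformly from $\{x,x'\}$ and $p$ uniformly from $\mathcal S$, independently of everything else. Offer $\{y,p\}$ in all rounds from $\tau+1$ to $T_1$. The reward gap is at least $\psi(z_0)>0$.

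Let $\Xi_l$ be the sum of the first $l$ noise variables after round $\tau$. Lemma 5.2, Markov's inequality and a union bound show that, with probability at least a constant,
$$\mu_\tau(y)\le-cB/\sqrt\lambda,\qquad \sqrt n\,|\mu_\tau(p)|\le\sqrt{\log T},\qquad |\Xi_l|\le C\sqrt{l\log T}\ \text{ for all }l\le T-\tau .$$
Work on this event. If the first $l\ge1$ plays were all $p$, then
$$\mu_{\tau+l}=\mu_\tau+\frac{\Xi_l-l\mu_\tau(p)}{1+l\sigma_\tau(p)^2}\,Z_\tau^{-1}\phi(p).$$
At any point $q$, the change is therefore at most
$$\sigma_\tau(q)\Big(\frac{|\Xi_l|}{\sqrt l}+\frac{|\mu_\tau(p)|}{\sigma_\tau(p)}\Big)\le C\sqrt{\frac{\log T}\lambda}.$$
Here we used $\sigma_\tau(q)\le C/\sqrt\lambda$ and $n\sigma_\tau(p)^2\ge1/4$. Since $n\ge\lambda$, as long as $y$ has not been played,
$$U_t(y)-U_t(p)\le\frac{-cB+C\sqrt{\log T}+C\gamma_*}{\sqrt\lambda}<-\zeta(1+\gamma_*).$$
The last step uses $B\ge\gamma_*\log T$. By induction $y$ is never played, and the regret is at least $cT$.

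The process uses $O(N^{(d-2)/(2s-1)})=O(\tilde d)$ points. Each has $|y_d|\le z_0/8$ or $|y_d|\ge z_0$.

**Case $\Gamma<\sqrt\lambda$.** Fix points $p,y$ with $0<h(p)<h(y)$. Force $p$ for $\lfloor T/4\rfloor$ rounds, and then offer $\{y,p\}$ until round $T_1$.

While only $p$ has been played, $\mu_t(y)=\varrho\,\mu_t(p)$, where $\varrho=k(y,p)/\kappa(1)$. We have $\varrho<1$, because $\phi(y)$ and $\phi(p)$ are distinct and have equal norms. The value $\mu_t(p)$ is the sample mean multiplied by $t\kappa(1)/(t\kappa(1)+\lambda)$. Since $\lambda\le T$, it is at least $c$ for all $t\ge\lfloor T/4\rfloor$ on the event (B.1). Thus
$$U_t(y)-U_t(p)\le-(1-\varrho)c+c_0\sqrt{\kappa(1)} .$$
Choose $c_0$ so that the right side is a negative constant. Then $y$ is never played, and the regret is at least $cT$. ∎

### B.4 Proof of Lemma 5.4

Let $\mathcal G$ be the image under $\Psi$ of a grid of spacing $\rho_1=N^{-1/(2s)}$ in $[-a,a]^{d-2}\times[z_0/4,z_0/3]$. Then $h=0$ on $\mathcal G$. For large $N_0$, we have $|\mathcal G|=\Theta(\tilde d)$ and $|\mathcal G|\le T/16$.

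Choose a point $q$ with $h(q)=c_3\gamma_*\sigma_*$, where $c_3$ is a small constant. Such a point exists because $\gamma_*\sigma_*\le1$.

After round $T_1$, force $q$ for $\lfloor T/8\rfloor$ rounds, and force each point of $\mathcal G$ for $\lfloor T/(8|\mathcal G|)\rfloor$ rounds. At least $T/4$ rounds remain. In each of them, offer $q$ and an independent uniform point of $\mathcal G$. Consider one such round $t+1$.

**Standard errors.** At least three quarters of the points $y\in\mathcal G$ have $n_t(y)\le4T/|\mathcal G|$. For such a point, Lemma C.1 gives a function with value $1$ at $y$ and squared norm at most $C\rho_1^{-2\beta}$. It vanishes at the other grid points and outside the band where the last coordinate has absolute value in $(z_0/8,z_0/2)$. Hence it vanishes at every other played point. Since $\lambda\rho_1^{-2\beta}=T/\tilde d$, (3.1) gives
$$\sigma_t(y)\ge c_4\sigma_* .$$
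The same formula gives $\sigma_t(q)\le n_t(q)^{-1/2}\le c_4\sigma_*/4$ for large $N_0$.

**Predictions.** Write $\|f\|_{Z_t}^2=\langle f,Z_tf\rangle=\lambda\|f\|_{\mathcal H}^2+\sum_yn_t(y)f(y)^2$, where the sum is over played points. For any $f\in\mathcal H$,
$$\langle f,Z_t(\mu_t-h)\rangle=-\lambda\langle f,h\rangle+\sum_yf(y)\Xi_t(y)\le\|f\|_{Z_t}\Big(\lambda+\sum_y\frac{\Xi_t(y)^2}{n_t(y)}\Big)^{1/2}.$$
Suppose (B.1) holds up to time $t$. Only $O(\tilde d)$ distinct points occur, so
$$\|\mu_t-h\|^2_{Z_t}\le\lambda+C\tilde d\log T .$$
Because of the forced plays, the following then holds at $q$ and at three quarters of the points of $\mathcal G$:
$$|\mu_t-h|\le C\sqrt{\frac{\lambda+\tilde d\log T}T}\le C\sigma_*\Big(\sqrt{\lambda/\tilde d}+\sqrt{\log T}\Big)\le\frac{c_4}{16}\gamma_*\sigma_* .$$
The last step uses (5.1), with $N_0$ and $T$ large.

**Regret.** Take $c_3\le c_4/8$. If also $\gamma_{T_1}>\gamma_*$, then $\gamma_t>\gamma_*$, and at least half of the points $y\in\mathcal G$ satisfy
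$$U_{t+1}(y)-U_{t+1}(q)\ge\tfrac34c_4\gamma_t\sigma_*-\tfrac14c_4\gamma_*\sigma_*\ge\tfrac12c_4\gamma_t\sigma_*>\zeta(1+\gamma_t).$$
The offered grid point is independent of the past. So it is played with probability at least $\frac12(\mathbb P(\gamma_{T_1}>\gamma_*)-1/T)$, at a cost of $c_3\gamma_*\sigma_*$. Summing over the remaining rounds proves the lemma. ∎

### B.5 Proof of Lemma 5.5

Choose orthonormal vectors $b_1,\dots,b_4$ such that $(b_2-b_3+b_4)/\sqrt3$ is the last coordinate vector. Put
$$y=(b_2+b_3)/\sqrt2,\qquad q=(b_1+b_4)/\sqrt2 .$$
Then $h(b_1)=h(y)=0$, while $h(b_2)$ and $h(q)$ are positive constants.

Let $l=\lfloor\delta T\rfloor$ for a small constant $\delta$. Force $b_1$ for $2l$ rounds and $b_2$ for $l$ rounds. Then offer $\{y,q\}$ for $\lfloor\delta l\rfloor$ rounds. The later contexts are arbitrary.

During these rounds, $A_t=Z_t-\lambda I$ has norm at most $Cl$, and $l/\lambda\le\delta N_0$. Hence
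$$\lambda Z_t^{-1}=I-A_t/\lambda+O(l^2/\lambda^2).$$
On the event (B.1), whenever $\{y,q\}$ is offered,
$$\lambda\big(\mu_t(y)-\mu_t(q)\big)=l\Big[h(b_2)\big(\kappa(1/\sqrt2)-\kappa(0)\big)+O(\delta)+o(1)\Big],$$
$$\lambda^2\big(\sigma_t(y)^2-\sigma_t(q)^2\big)=l\Big[\kappa(1/\sqrt2)^2-\kappa(0)^2+O(\delta)\Big].$$
For small $\delta$, Assumption 4.1 gives $\mu_t(y)-\mu_t(q)\ge cT/\lambda$ and $\sigma_t(y)-\sigma_t(q)\ge cT/\lambda^{3/2}$. Both exceed $\zeta$. So the worse arm $y$ is played in all these rounds, whatever the multiplier. ∎

## C Proof of a Technical Lemma in Appendix B

**Lemma C.1.** Let $\rho\le a$, and let $v_1,\dots,v_l\in Q$ be at mutual distance at least $\rho$. For every $b\in\mathbb R^l$ there is $f\in\mathcal H$ such that
$$f(\Psi(v_i))=b_i\ \text{ for all }i,\qquad \|f\|_{\mathcal H}^2\le C\rho^{-2\beta}|b|^2 .$$
The function $f$ vanishes outside the images under $\pm\Psi$ of the balls of radius $\rho/2$ around the $v_i$. Moreover, the Gram matrix of the points $\Psi(v_i)$ satisfies $\mathbf K\succeq c\rho^{2\beta}I$.

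*Proof.* Take a smooth function $\chi$ supported in the open ball of radius $1/2$ in $\mathbb R^{d-1}$, with $\chi(0)=1$. Put
$$F(v)=\sum_ib_i\,\chi\big((v-v_i)/\rho\big).$$
The summands have disjoint supports, so $\|F\|_{H^r}^2\le C_r\rho^{d-1-2r}|b|^2$ for every integer $r\ge0$. Sobolev norms are log-convex in $r$, so the same bound holds at $r=s$. Transfer $F$ to the sphere by $\Psi$ and extend it evenly. This gives the required $f$, because $d-1-2s=-2\beta$.

Finally,
$$|b|^2=\Big\langle f,\sum_ib_i\phi(\Psi(v_i))\Big\rangle\le\|f\|_{\mathcal H}\sqrt{b^\top\mathbf Kb},$$
which gives the bound on $\mathbf K$. ∎
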